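# Exact conditions on the weights of the weighting subgradient algorithm on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighting subgradient algorithm for convex multiobjective optimization is known to converge if some feasible point dominates all of its iterates. We determine the weights for which this hypothesis can be removed, keeping the original steplength rule and a positive lower bound on the weights. The iterates converge on every problem with a compact feasible set if and only if the deviations of the weights from one fixed vector, multiplied by the steps, are summable. On the same class of problems, we characterize the weights for which all cluster points, or at least one, are always Pareto optimal. We also give a piecewise linear problem with weights of period two on which, for nonincreasing steps and a standard choice of subgradients, no run from an interior point has a weak Pareto cluster point.

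**Keywords** Pareto optimality · Multiobjective optimization · Projected subgradient method · Variable weights · Counterexample

## 1 Introduction

A common way of treating several convex objectives at once is to minimize a weighted sum of them; see, for example, Miettinen [8]. For nonsmooth objectives, Bento et al. [4] introduced the weighting subgradient algorithm (WSA), in which the weights $\lambda^k$ are exogenous and may change at every iteration. They proved convergence to a Pareto optimal point under two requirements. The second, R2, bounds the weights away from zero. The first, R1, which is also used by Bello Cruz [3], asks for a feasible $z$ such that $F(z)\preceq F(x^k)$ for every iterate $x^k$. This is a strong condition on the run itself. For $F(x)=(x^2,(x-1)^2)$ on $[0,1]$, it fails as soon as the iterate moves.

Several related results indicate what may happen without R1. For constant weights, see Alber et al. [1]. On summable and nonsummable vanishing perturbations of a convex objective, see Cabot [6] and Attouch and Czarnecki [2]. Periodic changes of objective average out in the incremental method of Nedić and Bertsekas [9]. The closest work we know is that of Li et al. [7] on distributed subgradient methods. They construct switching graphs that prevent convergence, characterize the objectives for which all admissible switchings are harmless, and prove convergence under periodic switching. For nonconvergent subgradient sequences of a nonconvex function, see Ríos-Zertuche [12].

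Here we fix the weights and the steps $\tau_k$, subject to R2 and the steplength rule of [4], and let the problem vary. For convex problems with compact feasible sets we prove three equivalences.

- Every run converges if and only if $\sum_k\tau_k\|\lambda^k-\lambda\|<\infty$ for some $\lambda$ (Theorem 1).
- Every run has only Pareto optimal cluster points if and only if the mean oscillation of the weights, over time windows of any fixed length, tends to zero (Theorem 2).
- Every run has at least one Pareto optimal cluster point if and only if, for every window length, this oscillation has lower limit zero (Theorem 2).

Sufficiency follows from standard arguments. Our contribution is necessity, which requires a counterexample for *every* excluded weight sequence. These counterexamples depend on the weights and the steps, and they use two mechanisms. Slowly converging weights can drive the iterates back and forth along nested convex sets, in the spirit of the constructions of Bolte and Pauwels [5]. Oscillating weights can resonate with the normalization of the subgradients in WSA. A related bias, caused by normalizing periodic gradients, was found for the Adam method by Reddi et al. [11]. Theorem 3 shows that resonance also occurs on a single piecewise linear problem, with no tuning to the starting point or to the (nonincreasing) steps.

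Sect. 2 collects notation and two elementary lemmas. In Sect. 3 we recall the algorithm and show that its normalization can be prescribed. The characterizations are proved in Sect. 4, and the piecewise linear example is given in Sect. 5. Sect. 6 contains final comments.

## 2 Preliminaries

Norms are Euclidean, $e_1,\dots,e_m$ is the canonical basis of $\mathbb R^m$, and $s_+=\max\{s,0\}$. We write $\preceq$ and $\prec$ for componentwise inequality and componentwise strict inequality. A *problem* $(F,C)$ is

$$\min_{x\in C}F(x)=(F_1(x),\dots,F_m(x)),$$

where $m\ge2$, the set $C\subset\mathbb R^n$ is nonempty, closed and convex, and each $F_i$ is convex on an open convex set containing $C$. Subgradients are then bounded on bounded subsets of $C$. We put $f_\lambda=\langle\lambda,F\rangle$.

**Definition 1** A point $\bar x\in C$ is *Pareto optimal* if no $x\in C$ satisfies $F(x)\preceq F(\bar x)$ and $F(x)\ne F(\bar x)$. It is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(\bar x)$.

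If $\lambda\succ0$, every minimizer of $f_\lambda$ on $C$ is Pareto optimal.

**Lemma 1** (See [10, Sect. 2.2]) Suppose that nonnegative sequences satisfy $a_{k+1}\le(1+\delta_k)a_k-b_k+\rho_k$, with $\sum\delta_k<\infty$ and $\sum\rho_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.

The next lemma compares the last iterate with an earlier one, a device familiar from [13].

**Lemma 2** Let $C$ be compact with diameter $D$, and let $f$ be $L$-Lipschitz on $C$. Suppose that $x^k,\dots,x^l\in C$, $t_j>0$ and $\rho_j\ge0$ satisfy

$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2-2t_j\big(f(x^j)-f(y)\big)+\rho_j,\qquad y\in C,\quad k\le j<l.$$

Then, with $R=\sum_j\rho_j$,

$$f(x^l)-\min_Cf\le\frac{D^2+R}{2\sum_jt_j}+L\sqrt R.$$

*Proof* Let $i$ minimize $f(x^j)$ over $k\le j<l$. Summing the inequalities with $y$ a minimizer of $f$ bounds $f(x^i)-\min_Cf$ by the first term. Summing them over $i\le j<l$ with $y=x^i$ gives $\|x^l-x^i\|^2\le R$. □

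## 3 The algorithm

Throughout the paper, $\alpha_k>0$ and $\gamma_k\in(0,1)$ are given, $\tau_k:=\gamma_k\alpha_k$, and

$$\sum_k\tau_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{1}$$

The weights $\lambda^k$ are given points of the unit simplex, and we always assume the following requirement of [4].

**R2.** There is $\underline\lambda\succ0$ such that $\lambda^k\succeq\underline\lambda$ for all $k$.

We write the method in its projection form [4, Eq. (6)], where $P_C$ denotes the orthogonal projection onto $C$.

**Weighting Subgradient Algorithm (WSA)**

*Step 0:* Start from $x^0\in C$, with $k=0$.

*Step 1:* Select $s_i^k\in\partial F_i(x^k)$ for each $i$, and put $\eta_k=\max\{1,\|s_1^k\|,\dots,\|s_m^k\|\}$ and
$$v^k=P_C\Big(x^k-\frac{\alpha_k}{\eta_k}\sum_i\lambda_i^ks_i^k\Big)-x^k.$$
Stop if $v^k=0$ or if some $s_i^k=0$.

*Step 2:* Put $x^{k+1}=x^k+\gamma_kv^k$, increase $k$ and return to Step 1.

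A *run* is an infinite sequence generated by WSA. It is convenient to free the factor $1/\eta_k$. A *scaled run* is a sequence in $C$ satisfying

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kP_C\Big(x^k-\theta_k\alpha_k\sum_i\lambda_i^ks_i^k\Big),\qquad s_i^k\in\partial F_i(x^k),$$

with *factors* $\theta_k\in(0,1]$ such that $\theta_k\|s_i^k\|\le1$ for all $i$. No stopping test is applied. We call the argument of $P_C$ the *trial point*. Every run is a scaled run with $\theta_k=1/\eta_k$.

**Lemma 3** (Compare [4, Lemma 6]) Every scaled run satisfies $\|x^{k+1}-x^k\|\le\tau_k$ and

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\theta_k\tau_k\sum_i\lambda_i^k\langle s_i^k,x^k-y\rangle+\alpha_k^2,\qquad y\in C.\tag{2}$$

Consequently, for every $\lambda\succeq0$ and $y\in C$,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\theta_k\tau_k\big(f_\lambda(x^k)-f_\lambda(y)\big)+2\sqrt m\,\tau_k\|\lambda^k-\lambda\|\,\|x^k-y\|+\alpha_k^2.\tag{3}$$

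*Proof* The first two claims follow from the nonexpansiveness of $P_C$ and the convexity of $\|\cdot\|^2$. For (3), write $\lambda^k=\lambda+(\lambda^k-\lambda)$ in (2). Apply the subgradient inequality to the first part and $\theta_k\|s_i^k\|\le1$ to the second. □

Two additional variables suffice to make WSA reproduce prescribed factors.

**Proposition 1** Let $(H,B)$ be a problem whose subgradients on $B$ have norm at most $1/2$, and let $\{x^k\}$ be a scaled run of it with factors $\theta_k\in[1/2,1]$. There is a convex Lipschitz function $\Phi:\mathbb R^2\to\mathbb R$ such that the problem

$$F_i(x,r,w)=H_i(x)+\Phi(r,w),\qquad C=B\times[0,1]^2,$$

has a run of the form $(x^k,r_k,0)$, and $\Phi$ is affine near each $(r_k,0)$.

*Proof* Let $g_i^k$ be the subgradients used by the scaled run. Fix $\kappa\in(0,1/2]$ with $\kappa\sup_k\alpha_k<1$, and define

$$r_0=1,\qquad r_{k+1}=(1-\kappa\theta_k\tau_k)r_k,\qquad\zeta_k=\Big(\theta_k^{-2}-\max_i\|g_i^k\|^2-\kappa^2r_k^2\Big)^{1/2}\in(0,2],$$

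$$\Phi(r,w)=\sup_j\big\{\kappa(r_jr-r_j^2/2)+\zeta_jw\big\}.$$

At $(r_k,0)$, the $k$th affine function exceeds the $j$th by $\kappa(r_k-r_j)^2/2$. Since $\{r_j\}$ is strictly decreasing, these gaps have a positive infimum over $j\ne k$. The slopes are bounded, so $\Phi$ equals the $k$th affine function near $(r_k,0)$.

At $(x^k,r_k,0)$, take $s_i^k=(g_i^k,\kappa r_k,\zeta_k)$. Then $\eta_k=1/\theta_k$. The last coordinate of the trial point is negative and is projected to $0$. Its $r$-coordinate is $(1-\kappa\theta_k\alpha_k)r_k\in(0,r_k)$. Hence $v^k\ne0$, no $s_i^k$ vanishes, and the next iterate is $(x^{k+1},r_{k+1},0)$. □

**Remark 1** If $(x,r,w)$ is weak Pareto optimal for $(F,C)$, then $x$ is weak Pareto optimal for $(H,B)$.

## 4 Convergence analysis

For $T\ge1$, a *$T$-window* is a set $J=\{k,\dots,l-1\}$ with $T\le\sum_{j\in J}\tau_j\le T+1$. By (1), every large integer occurs both as the $k$ and as the $l$ of some $T$-window. We call $J$ *late* if $k$ is sufficiently large. Limits over $T$-windows are taken as $k\to\infty$.

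We prepare the counterexamples with three lemmas. The first shows that a small change of weights with unbounded cumulative effect prevents convergence.

**Lemma 4** Let $\mu\in[0,1]$ and $\theta_k\in[1/2,1]$. Suppose that the partial sums of $\sum_k\theta_k\tau_k(\lambda_1^k-\mu)$ are unbounded and that, for every $T\ge1$,

$$\sum_{j\in J}\tau_j|\lambda_1^j-\mu|\to0\quad\text{over $T$-windows }J.\tag{4}$$

Then there are convex $C^\infty$ functions $H_1,\dots,H_m$ on $\mathbb R^2$, with gradients of norm at most $1/2$ on $B=[-1,1]^2$, whose scaled run from the origin with factors $\theta_k$ does not converge.

*Proof* Choose $\sigma=\pm1$ so that, with $d_k=\sigma(\lambda_1^k-\mu)$, the partial sums of $\sum\theta_k\tau_kd_k$ are unbounded above. Write $x=(a,b)$. For a smooth convex $f$ with $\|\nabla f\|\le1/4$ on $B$, put

$$H_1=f-\sigma(1-\mu)b/4,\qquad H_i=f+\sigma\mu b/4\quad(i\ge2).$$

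Then $\sum_i\lambda_i^kH_i=f-d_kb/4$. Let $x^k(f)=(a_k(f),b_k(f))$ be the corresponding scaled run from the origin.

Fix a convex $C^\infty$ function $\varphi$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. For $\nu\ge1$, define

$$\ell_\nu(a,b)=b-4^{-\nu}\big(2+(-1)^\nu a\big),\qquad g_\nu=\sum_{i=1}^\nu\varepsilon_i\,\varphi\circ\ell_i,$$

where the $\varepsilon_i>0$ are small enough that $\|\nabla g_\nu\|\le1/4$ on $B$. We claim that

$$(-1)^\nu a_k(g_\nu)>1/2\quad\text{for infinitely many }k.\tag{5}$$

Abbreviate $x^k(g_\nu)$ to $x^k=(a_k,b_k)$. By (2), Lemma 2 applies to $g_\nu$ with $t_j=\theta_j\tau_j$ and $\rho_j=\tau_j|d_j|+\alpha_j^2$. Since $\min_Bg_\nu=0$, condition (4) gives $\limsup_lg_\nu(x^l)\le8/T$ for every $T$. Thus $g_\nu(x^k)\to0$. It follows that $\limsup_k\ell_\nu(x^k)\le0$, and so $\limsup_kb_k\le3\cdot4^{-\nu}$. For large $k$, therefore, $\ell_i(x^k)<0$ for all $i<\nu$, and $\nabla g_\nu(x^k)$ is a multiple of $\nabla\ell_\nu$. In particular it is orthogonal to $\xi=((-1)^\nu,4^{-\nu})$.

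If (5) were false, late trial points could leave $B$ only through the sides $b=-1$ and $(-1)^\nu a=-1$. Projection would then not decrease $\langle\xi,\cdot\rangle$, so that

$$\langle\xi,x^{k+1}-x^k\rangle\ge4^{-\nu-1}\theta_k\tau_kd_k$$

for all large $k$. Summation contradicts the boundedness of $B$. This proves (5).

We now choose the coefficients inductively. Given $\varepsilon_1,\dots,\varepsilon_\nu$, take $k_\nu\ge\nu$ satisfying the inequality in (5). Since $\nabla g_\nu$ is Lipschitz on $B$ and $P_B$ is nonexpansive, there is $\delta_\nu>0$ such that

$$\sup_B\|\nabla f-\nabla g_\nu\|\le\delta_\nu\quad\Longrightarrow\quad(-1)^\nu a_{k_\nu}(f)>1/2.$$

Take each $\varepsilon_i$ so small that the gradient of $\varepsilon_i\varphi\circ\ell_i$ has norm at most $2^{-i}\min\{1/4,\delta_1,\dots,\delta_{i-1}\}$ on $B$, and its $C^i$ norm on the ball of radius $i$ is at most $2^{-i}$. Then $f=\lim_\nu g_\nu$ is convex and $C^\infty$, and $(-1)^\nu a_{k_\nu}(f)>1/2$ for every $\nu$. □

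The other two lemmas involve the convex function

$$G(p,q,z)=z/A+(\|p-q\|-z)_+,\qquad p,q\in\mathbb R^d,\quad z\in\mathbb R,$$

where $A>1$. It is nonnegative and vanishes exactly when $q=p$ and $z=0$. Each of the three blocks of any of its subgradients has norm at most $1$. For a window $J=\{k,\dots,l-1\}$, we measure the motion of the variable $p$ by

$$\operatorname{osc}(J)=\max_{k\le j\le l}\|p^j-p^k\|.$$

Let $\pi:\mathbb R^m\to\mathbb R^d$ be the projection onto the first $d$ coordinates, and let $X$ be the closed ball of radius $2$ about the origin of $\mathbb R^d$. For $0\le\varepsilon\le1/16$, consider the problem

$$H_i(p,q,z)=\tfrac1{16}\|p-\pi e_i\|^2+\varepsilon G(p,q,z),\qquad B=X\times X\times[-1,1].\tag{6}$$

When $\varepsilon=0$ we drop the variables $q$ and $z$. The subgradients on $B$ have norm at most $3/8+2\varepsilon\le1/2$. In this problem, variation of the weights can be turned into motion.

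**Lemma 5** Let $J=\{k,\dots,l-1\}$ be a $T$-window on which $\alpha_j\le1$. From any $k$th iterate, a scaled run of (6) can be continued through $J$, with factors in $[1/2,1]$, so that

$$\sum_{j\in J}\tau_j\|\pi\lambda^j-p^k\|\le32m(T+1)\big(\operatorname{osc}(J)+\varepsilon\big).$$

*Proof* The $p$-block of the weighted subgradient is $(p^j-\pi\lambda^j)/8+g^j$ with $\|g^j\|\le\varepsilon$. The $p$-block of the trial point is thus a convex combination of $p^j$ and $\pi\lambda^j-8g^j$, and lies in $X$. Hence

$$p^{j+1}=p^j+\tfrac18\theta_j\tau_j(\pi\lambda^j-p^j-8g^j).$$

Summing over $J$, we obtain for any factors

$$\Big\|\sum_{j\in J}\theta_j\tau_j(\pi\lambda^j-p^k)\Big\|\le8\operatorname{osc}(J)+(T+1)\big(\operatorname{osc}(J)+8\varepsilon\big)\le8(T+1)\big(\operatorname{osc}(J)+\varepsilon\big).\tag{7}$$

Let $i\le d$ maximize $S_i=\sum_{j\in J}\tau_j|\lambda_i^j-p_i^k|$. Form two continuations, with factors $\theta_j^\pm=(3\pm\operatorname{sgn}(\lambda_i^j-p_i^k))/4$, and keep the one with the larger $\operatorname{osc}(J)$. The $i$th coordinates of the two sums in (7) differ by $S_i/2$. Therefore $S_i\le32(T+1)(\operatorname{osc}(J)+\varepsilon)$, and the sum in the statement is at most $mS_i$. □

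The function $G$, in turn, converts motion into a loss of optimality.

**Lemma 6** Let $T\ge1$, $c\in(0,1]$, $A=64(T+1)/c$ and $0<\varepsilon\le c/(32(T+1))$. Consider a problem

$$H_i(y,p,q,z)=\tilde H_i(y,p)+\varepsilon G(p,q,z),\qquad B=Y\times X\times X\times[-1,1],$$

with finite convex functions $\tilde H_i$ and any compact convex sets $Y$ and $X$. The variable $y$ may be absent. Every weak Pareto optimal point has $z=0$. Moreover, every scaled run with factors in $[1/2,1]$ has the following properties.

(i) If $\operatorname{osc}(J)\ge c$ for arbitrarily late $T$-windows, then $z^k\not\to0$.

(ii) If a tail of $\mathbb N$ is partitioned into $T$-windows with $\operatorname{osc}(J)\ge c$, then $\liminf_kz^k\ge c/16$.

*Proof* If $z\ne0$, replacing $(q,z)$ by $(p,0)$ strictly decreases all the objectives.

Let $J=\{k,\dots,l-1\}$ be a late $T$-window with $\operatorname{osc}(J)\ge c$. During $J$, each of $q$ and $z$ moves by at most $\varepsilon(T+1)\le c/32$. There is $i\in\{k,\dots,l\}$ with $\|p^i-q^k\|\ge c/2$. Consider the indices $j\in J$ that are separated from $i$ by steps $\tau$ of total length at most $c/8$. Since $J$ is late and $T\ge1$, their own steps add up to at least $c/16$. At each of them, Lemma 3 gives

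$$\|p^j-q^j\|\ge c/2-c/8-c/32>c/4.$$

Suppose that $z^k\le c/8$. Then $z^j<c/4$ throughout $J$, and projection cannot decrease the $z$-coordinate of a trial point. The $z$-block of a subgradient of $G$ is always at most $1/A$, and it equals $1/A-1$ at the indices just considered. Consequently,

$$z^l-z^k\ge\varepsilon\Big(\frac c{32}-\frac{T+1}A\Big)=\frac{\varepsilon c}{64}.$$

Thus either $z^k>c/8$ or $z^l\ge z^k+\varepsilon c/64$, which proves (i). In case (ii), it follows that $z$ exceeds $c/8$ at the start of some late window. By induction it is at least $c/8-c/32$ at the start of every later window, and so at least $c/16$ at every later index. □

We can now say exactly when R1 may be dropped. The relevant condition is the following.

**W1.** There is $\lambda\in\mathbb R^m$ such that $\sum_k\tau_k\|\lambda^k-\lambda\|<\infty$.

By (1), such a $\lambda$ is a cluster point of $\{\lambda^k\}$. It therefore belongs to the compact convex set $\Lambda=\{\lambda\succeq\underline\lambda:\sum_i\lambda_i=1\}$.

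**Theorem 1** Assume (1) and R2.

(i) If W1 holds and $f_\lambda$ attains its minimum on $C$ (in particular, if $C$ is compact), then every run converges to a minimizer of $f_\lambda$. This point is Pareto optimal.

(ii) If W1 fails, there is a problem on a compact box in $\mathbb R^n$, $n\le4$, with a run that does not converge. The objectives are differentiable at every iterate of this run, so the run is determined by its starting point.

*Proof* (i) Let $y$ minimize $f_\lambda$ on $C$, and use $2\|x^k-y\|\le1+\|x^k-y\|^2$ in (3). By Lemma 1, $\|x^k-y\|$ converges and

$$\sum_k\frac{\tau_k}{\eta_k}\big(f_\lambda(x^k)-f_\lambda(y)\big)<\infty.$$

The run is bounded, hence so is $\{\eta_k\}$. By (1), some cluster point minimizes $f_\lambda$. Taking this point as $y$ proves convergence.

(ii) After relabeling the objectives, we have

$$\sum_k\tau_k|\lambda_1^k-\mu|=\infty\quad\text{for every }\mu\in\mathbb R.\tag{8}$$

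Consider (6) with $d=1$ and $\varepsilon=0$. Partition a tail of $\mathbb N$ into $1$-windows, and build a scaled run by applying Lemma 5 on each of them, using the factor $1$ before the tail. If $\{p^k\}$ does not converge, Proposition 1 gives the required example in $\mathbb R^3$.

Suppose instead that $p^k\to\mu$. Then $\operatorname{osc}(J)\to0$, and Lemma 5 gives $\sum_{j\in J}\tau_j|\lambda_1^j-\mu|\to0$ along the partition. In particular $\mu\in[0,1]$. A late $T$-window meets at most $T+3$ members of the partition, so (4) holds.

Put $\theta_k^\pm=(3\pm\operatorname{sgn}(\lambda_1^k-\mu))/4$. The two series $\sum_k\theta_k^\pm\tau_k(\lambda_1^k-\mu)$ differ by half of the series (8), so one of them has unbounded partial sums. Lemma 4, followed by Proposition 1, gives the required example in $\mathbb R^4$. □

For monotone weights, neither nonsmoothness nor the normalization is needed.

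**Corollary 1** Assume (1) and R2. If $\lambda^k\to\lambda$ and the partial sums of $\sum_k\tau_k(\lambda^k-\lambda)$ are unbounded, then some problem with $C^\infty$ objectives on a compact box in $\mathbb R^3$ has a nonconvergent run with $\eta_k\equiv1$. This applies whenever each sequence $\{\lambda_i^k\}_k$ is monotone and W1 fails.

*Proof* After relabeling, apply Lemma 4 with $\theta_k\equiv1$. Add $\kappa r^2/2$ to each objective, where $r\in[0,1]$, $r_0=1$ and $\kappa$ is as in the proof of Proposition 1. All gradients on the box have norm less than $1$. The coordinate $r_k$ stays positive and decreases strictly, so the algorithm never stops. □

For example, Corollary 1 covers $m=2$, $\alpha_k=1/(k+1)$, constant $\gamma_k$ and $\lambda_1^k=\frac12+\frac1{4\log(k+3)}$.

One may ask only for optimality of the cluster points. For a window $J$, define

$$\omega(J)=\min_{\lambda\in\mathbb R^m}\sum_{j\in J}\tau_j\|\lambda^j-\lambda\|.$$

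The minimum is attained in $\Lambda$, because projecting $\lambda$ onto $\Lambda$ increases none of the distances.

**W2.** For every $T\ge1$, $\lim\omega(J)=0$ over $T$-windows.

**W3.** For every $T\ge1$, $\liminf\omega(J)=0$ over $T$-windows.

**Theorem 2** Assume (1) and R2.

(i) Let $C$ be compact. Under W2, all cluster points of every run are Pareto optimal. Under W3, every run has a Pareto optimal cluster point.

(ii) If W2 fails, some problem with compact $C\subset\mathbb R^{2m+3}$ has a run with a cluster point that is not weak Pareto optimal. If W3 fails, some such problem has a run with no weak Pareto optimal cluster point.

*Proof* (i) Let $D$ be the diameter of $C$, and let $L\ge1$ bound the subgradients on $C$. The function

$$\psi(x)=\min_{\lambda\in\Lambda}\big(f_\lambda(x)-\min_Cf_\lambda\big)$$

is continuous and nonnegative on $C$, and its zeros are Pareto optimal. Let $J=\{k,\dots,l-1\}$ be a $T$-window, and let $\lambda\in\Lambda$ attain $\omega(J)$. Inequality (3) and Lemma 2 give

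$$\psi(x^l)\le\frac{L(D^2+R)}{2T}+L\sqrt R,\qquad R=2\sqrt m\,D\,\omega(J)+\sum_{j\ge k}\alpha_j^2.$$

Under W2 we get $\limsup_l\psi(x^l)\le LD^2/(2T)$. Under W3 the same bound holds for the lower limit. Now let $T\to\infty$.

(ii) If W2 fails, there are $T\ge1$, $\rho\in(0,1]$ and infinitely many disjoint $T$-windows with $\omega(J)\ge\rho$. If W3 fails, we may take these windows to partition a tail of $\mathbb N$. In both cases we may assume that $\alpha_j\le1$ on them.

Put $c=\rho/(64m(T+1))$, take $A$ and $\varepsilon$ as in Lemma 6, and consider (6) with $d=m$. Use Lemma 5 on the chosen windows and the factor $1$ elsewhere. On each chosen window $\operatorname{osc}(J)\ge2c-\varepsilon\ge c$. By Lemma 6, some cluster point (respectively, every cluster point) of this scaled run fails to be weak Pareto optimal. Proposition 1 and Remark 1 complete the proof. □

**Remark 2** Convergent weights satisfy W2. On the other hand, suppose that $\{\tau_k\}$ is nonincreasing and that the weights are nonconstant with period $N$. In a $T$-window starting at $k$, the steps of each residue class modulo $N$ add up to at least $T/N-\tau_k$. Hence W3 fails.

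## 5 A piecewise linear example

The problems built by Proposition 1 are tailored to one run. We now show that the failure for periodic weights persists without such tailoring. We first check, by the averaging argument of incremental methods [9], that this failure is caused by the normalization.

**Proposition 2** Assume (1) and R2. Let $C$ be compact, $\{\tau_k\}$ nonincreasing and $\{\lambda^k\}$ periodic. Then every run with $\eta_k\equiv1$ converges to a Pareto optimal point.

*Proof* Let $\lambda$ be the mean of the weights over a period. By Abel summation, $E_k=\sum_{j\ge k}\tau_j(\lambda^j-\lambda)$ exists and is $O(\tau_k)$. For a minimizer $y$ of $f_\lambda$, put

$$a_k=\|x^k-y\|^2-2\langle E_k,F(x^k)-F(y)\rangle.$$

From (2), the subgradient inequality and $\|F(x^{k+1})-F(x^k)\|=O(\tau_k)$, we get

$$a_{k+1}\le a_k-2\tau_k\big(f_\lambda(x^k)-f_\lambda(y)\big)+O(\alpha_k^2).$$

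The sequence $\{a_k\}$ is bounded, so Lemma 1 applies after adding a constant. Since $E_k\to0$, we conclude as in Theorem 1(i). □

**Example 1** Let $x=(u,h,p,q,z)\in C=[-1,1]^2\times[-2,2]^2\times[-1,1]$, and let

$$F_1(x)=\tfrac16\Big(\tfrac{|u|}4+\tfrac{2h+p}{100}+2(u+2h+p)\Big)+\varepsilon G(p,q,z),$$

$$F_2(x)=\tfrac16\Big(\tfrac{|u|}4+\tfrac{2h+p}{100}-2(u+2h+p)\Big)+\varepsilon G(p,q,z),$$

$$F_3(x)=\tfrac45u_++\tfrac35(h-p)_++\varepsilon G(p,q,z).$$

The weights are $(\frac34-\varepsilon,\frac14-\varepsilon,2\varepsilon)$ for even $k$ and $(\frac14-\varepsilon,\frac34-\varepsilon,2\varepsilon)$ for odd $k$. Subgradients are computed by the chain rule, writing $|s|=2s_+-s$ and giving $s_+$ the derivative $0$ at $s=0$.

Informally, the sign of $u$ locks onto the parity of $k$. While $h>p$, the normalization therefore shortens the even steps, and $p$ rises. While $h\le p$, the normalization is inactive, and $p$ falls.

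**Theorem 3** There are $A>1$ and $\varepsilon\in(0,1/100]$ for which Example 1 has the following property. For all steps satisfying (1) with $\{\tau_k\}$ nonincreasing, and every $x^0$ in the interior of $C$, WSA never stops, and every cluster point is at distance at least $1/64$ from the set of weak Pareto optimal points.

*Proof* Coordinates of $x^k$ carry the subscript $k$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $A$, $\varepsilon$ or the window length $T$ below.

For $\varepsilon\le1/100$, the selected subgradients have norm less than $1$, except that of $F_3$ when $u>0$ and $h>p$. Thus

$$\eta_k=\sqrt{1.36}+O(\varepsilon)\in[\tfrac87,\tfrac65]\ \text{ if }u_k>0\text{ and }h_k>p_k,\qquad\eta_k=1\ \text{ otherwise}.\tag{9}$$

Each $s_i^k$ has a nonzero $z$-coordinate. The iterates stay in the interior of $C$ because $\gamma_k<1$, and the weighted subgradient has a nonzero $u$-coordinate. Hence WSA never stops.

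Put $\beta_k=\tau_k/6$, $t_k=\beta_k/\eta_k$ and $\sigma_k=(-1)^{k+1}$. Let $\chi_k=1$ if $u_k>0$, and $\chi_k=-1$ otherwise. Apart from corrections due to the projection,

$$\begin{aligned}u_{k+1}-u_k&=t_k\big(\sigma_k-\chi_k/4+O(\varepsilon)\big),\\h_{k+1}-h_k&=2t_k\big(\sigma_k-1/100+O(\varepsilon)\big),\\p_{k+1}-p_k&=t_k\big(\sigma_k-1/100+O(\varepsilon)\big).\end{aligned}$$

For large $k$, a coordinate is corrected only if it is within $1/8$ of an end of its interval. The correction then points inward and is $O(\tau_k)$.

Suppose that $\varepsilon T$ is less than a small absolute constant, and that $J=\{k,\dots,l-1\}$ is a late $T$-window with $\operatorname{osc}(J)<1/4$. We show that $T=O(1)$.

Divide $J$, up to two indices, into pairs $(j,j+1)$ with $j$ even. Call a pair *in phase* if $u_j>0\ge u_{j+1}$, and *low* if $h_j\le p_j$. Let $S$, $S_{\rm in}$ and $S_{\rm low}$ be the sums of $\beta_j$ over all pairs, over the pairs in phase and over the low pairs. Then $S\ge T/12-O(1)$.

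In estimates for a single pair we omit errors $O(\varepsilon\beta_j+\beta_j-\beta_{j+2})$, whose total over $J$ is $O(1)$. With this convention, $t_j$ and $t_{j+1}$ lie in $[5\beta_j/6,\beta_j]$.

*(a) Many pairs are in phase.* Put $V_j=|u_j-3\beta_j/4|$. When $u$ is not corrected, there are three cases.

- If $u_j>0$ and $u_{j+1}>0$, then $u_j\ge25\beta_j/24$ and $5\beta_j/8\le u_{j+2}\le u_j-7\beta_j/24$. Hence $V_{j+2}\le\max\{V_j-7\beta_j/24,\ \beta_j/8\}\le V_j-\beta_j/6$.
- If $u_j\le0$, then $u_{j+1}\le0$ and $7\beta_j/24\le u_{j+2}-u_j\le5\beta_j/8$. Hence $V_{j+2}\le V_j-7\beta_j/24$.
- If the pair is in phase, then $|u_{j+2}-u_j|=\frac54|t_{j+1}-t_j|\le5\beta_j/24$. Hence $V_{j+2}\le V_j+5\beta_j/24$.

A correction of $u$ can occur only in the first two cases, near $u=\pm1$, where it decreases $V$ further. Summation gives $(S-S_{\rm in})/6\le5S_{\rm in}/24+O(1)$, that is,

$$S_{\rm in}\ge\tfrac49S-O(1).\tag{10}$$

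*(b) Few pairs are low.* Over a pair, apart from corrections, $p$ changes by

$$a_j=t_{j+1}-t_j-(t_j+t_{j+1})/100,$$

and $h$ changes by $2a_j$. For a low pair we have $t_j=\beta_j\ge t_{j+1}$, so $a_j\le-\beta_j/50$.

If $p_k\ge3/2$, then all pairs are low and the corrections of $p$ are nonpositive. In this case $-1/4\le p_l-p_k\le-S/50+O(1)$, and $T=O(1)$ follows. We may therefore assume that $p_k<3/2$, and we claim that $S_{\rm low}=O(1)$.

If $p_k\le-3/2$, no pair is low. If $|p_k|<3/2$, then $p$ is not corrected during $J$. So $h-2p$ changes only by the corrections of $h$ and by terms of total size $O(\varepsilon T)$. These corrections all have the same sign. Indeed, between two consecutive corrections of opposite signs, $h$ would move by at least $3/2$ and $2p$ by less than $1$, which is impossible when $\varepsilon T$ is small. Since $h-2p$ is bounded, the absolute values of the corrections add up to $O(1)$.

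The bounded quantity $\min\{h-p,0\}$ cannot increase over a pair that is not low. Apart from corrections, it decreases by at least $\beta_j/50$ over a low pair. This proves the claim.

*(c) The coordinate $p$ moves.* Consider a pair that is not low. If it is in phase, (9) gives $\eta_j\ge8/7$ and $\eta_{j+1}=1$, so $a_j\ge\beta_j/8-\beta_j/50$. Otherwise, either $u_j>0$ or both $u_j,u_{j+1}\le0$, and (9) gives $\eta_j\ge\eta_{j+1}-O(\varepsilon)$. Then $a_j\ge-\beta_j/50$.

Since $p_k<3/2$, the corrections of $p$ are nonnegative. By (b) and (10),

$$\tfrac14>p_l-p_k\ge\tfrac18S_{\rm in}-\tfrac1{50}S-O(1)\ge\big(\tfrac1{18}-\tfrac1{50}\big)S-O(1).$$

Thus $T\le T_0$ for an absolute constant $T_0$.

Finally, fix $T>\max\{T_0,1\}$ and $c=1/4$. Take $A$ as in Lemma 6, and $\varepsilon$ small enough for that lemma and for the argument above. Every late $T$-window then has $\operatorname{osc}(J)\ge1/4$. Lemma 6 gives $\liminf_kz_k\ge1/64$, whereas every weak Pareto optimal point has $z=0$. □

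**Remark 3** Dividing the three objectives of Example 1 by $2$ leaves the Pareto set unchanged and makes $\eta_k\equiv1$. By Proposition 2, every run with the same steps and weights then converges to a Pareto optimal point.

## 6 Conclusion

Under the steplength rule (1) and R2, the convergence theorem of [4] extends without R1 to all problems with compact feasible sets exactly when W1 holds. Conditions W2 and W3 play the same role for the two weaker conclusions about cluster points. In particular, convergence of the weights does not guarantee convergence of the iterates, even for smooth objectives. With nonincreasing steps, no nonconstant periodic choice of weights guarantees a single weak Pareto optimal cluster point.

For oscillating weights, our counterexamples use the dependence of $\eta_k$ on the current subgradients. By Proposition 2, W1 is no longer necessary for runs with $\eta_k\equiv1$. We leave open the exact condition for such runs when the weights are not monotone.
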